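# Optimal Fixed Masks for Uncertainty Quantification under the Poisson-Gauss Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A photon-limited camera uses one mask for every scene, so its confidence intervals should be valid for all sparse scenes once the mask is fixed. We determine, up to logarithmic factors, the shortest worst-case pixelwise intervals that any $n\times p$ mask allows. The scenes are non-negative and $s$-sparse with total flux at most $F$, the noise is Poisson plus Gaussian of known variance $\sigma^2$, and we assume $s\log p\lesssim n\le p/8$ and $F\ge 1+\sigma/\sqrt n$. When $\sigma=0$ the optimal width is $\sqrt{F/n}+\min\{F,s^2/n\}/\sqrt n$. Dense masks, including Bernoulli masks of constant density, need about $s^2$ measurements to reach the parametric width, however large the flux. A mask that mixes dense and sparse rows needs only $n\gg s\log p$ when the flux is large enough. It then gives a debiased estimator that is asymptotically normal, and as $s\to\infty$ its worst-case asymptotic variance $(2F+4\sigma^2)/n$ is optimal among all masks and all estimators.

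## 1. Introduction

The debiased LASSO (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014) gives confidence intervals of length $O(n^{-1/2})$ for the entries of an $s$-sparse vector in $\mathbb R^p$ from $n$ noisy linear measurements. Its guarantees are of two kinds. If $n\gg s^2\log^2p$, one incoherent design works for all sparse signals. If only $n\gg s\log^2p$, a random design with known covariance works for each signal that is fixed before the design is drawn (Javanmard and Montanari, 2018).

Point estimation has no such gap, since one matrix with $O(s\log p)$ rows recovers every sparse signal. For inference, several results point to a quadratic barrier. Cai and Guo (2017) proved one for Gaussian designs with unknown covariance. Chen et al. (2026) proved one for entrywise recovery with a Gaussian matrix, when both signal and noise may depend on the matrix. With independent noise, they select variables from nearly $s$ measurements by choosing the measurements adaptively. For a given design there is a sharp theory over convex parameter sets (Armstrong et al., 2020), but the set of sparse vectors is not convex.

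The distinction matters in imaging, where the design is a mask built into an instrument. We study the Poisson-Gauss model
$$
y_i=\mathcal P\big((Ax)_i\big)+\sigma g_i,\qquad i\in[n]. \tag{1}
$$
Here $A=(a_{ik})\in[0,1]^{n\times p}$ is the mask, $x\in\mathbb R^p_+$ is the scene, and the Poisson variables and the standard Gaussians $g_i$ are all independent. Point estimation under Poisson noise was studied by Raginsky et al. (2010, 2011), Jiang et al. (2015) and Hunt et al. (2019). Abdalla and Kur (2024) proposed a debiased LASSO for (1) with a Bernoulli mask of constant density and $n\gg s\log^2p$. Their guarantee is of the second kind: the scene is fixed first.

We ask what can be guaranteed for all scenes at once, and which mask is best. Let
$$
\mathcal X=\{x\in\mathbb R_+^p:\ \|x\|_0\le s,\ \|x\|_1\le F\},\qquad v=F+\sigma^2,
$$
and fix $\alpha\in(0,1/4]$. Let $\ell_j(A)$ be the infimum of all $\ell$ for which some estimator satisfies
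$$
\mathbb P_x\big(|\widehat x_j-x_j|\le \ell\big)\ge1-\alpha\quad\text{for all }x\in\mathcal X .
$$
The probability is over the noise only, and the estimator may use $A,s,F,\sigma$. The optimal half-width is
$$
\ell^*=\inf_{A\in[0,1]^{n\times p}}\ \max_{j\in[p]}\ \ell_j(A).
$$
Throughout, for a sufficiently large absolute constant $C_0$, we assume
$$
s\ge4,\qquad 2C_0s\log p\le n\le p/8,\qquad p\ge 4/\alpha,\qquad F\ge1+\sigma/\sqrt n. \tag{2}
$$
The last condition ensures that $\sqrt{v/n}\le F$.

The answer involves the faintest intensity that $n/s$ readings can distinguish from darkness:
$$
\tau_0=\begin{cases}s/n,&\sigma=0,\\ \kappa^{-1}(s/n),&0<\sigma<1,\\ \sigma\sqrt{s/n},&\sigma\ge1.\end{cases}
$$
In the middle case, $\kappa(t)=\mathbb E\min\{t|W|,t^2W^2\}$ with $W=e^{g/\sigma-1/(2\sigma^2)}-1$. This is a detection threshold for sparse normal mixtures (Ingster, 1997), and it lies between $s/(2n)$ and $4\sqrt{s/n}$. Define the *hidden flux*
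$$
H=\min\Big\{F,\ \ s\sqrt{v/n},\ \ s\tau_0\Big\}.
$$

**Theorem 1 (Main Result).** *Under (2), for every $\sigma\ge0$,*
$$
c\,\frac{\sqrt v+H/\log^2s}{\sqrt n}\ \le\ \ell^*\ \le\ C(\alpha)\,\frac{\sqrt v+H\log^{3/2}p}{\sqrt n}. \tag{3}
$$
*For every mask, the lower bound holds at a quarter of the pixels or more. Moreover, along any sequence satisfying (2) with $s\to\infty$, $n\gg s\log p$, $F\gg1+\sigma/\sqrt n$ and $\sqrt v\gg H\log^{3/2}p$,*
$$
\ell^*=(1+o(1))\,\Phi^{-1}(1-\alpha/2)\sqrt{\frac{2F+4\sigma^2}{n}} . \tag{4}
$$
*Both upper bounds are attained by a binary mask and a polynomial-time estimator.*

For bright scenes, the estimator is approximately Gaussian with the mask held fixed, and it does not need to know the flux.

**Theorem 2.** *Let $s,n,p$ satisfy (2), let $\theta\in(0,1/2]$ satisfy $\theta n\ge C_0s\log p$, and put $m=\lfloor(1-\theta)n/2\rfloor$. There are a binary mask and a polynomial-time estimator $\widehat x^d$, neither depending on $F$, with the following property. For every non-zero $s$-sparse $x\ge0$ and every $j$, with $V=(\|x\|_1+2\sigma^2)/m$,*
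$$
\sup_t\left|\mathbb P_x\Big(\frac{\widehat x^d_j-x_j}{\sqrt V}\le t\Big)-\Phi(t)\right|\lesssim\Big(\frac{s\log p}{n}\Big)^{1/3}+\frac{n^{-1/2}+\theta^{-1}s\tau_0\log^{3/2}p}{\sqrt{\|x\|_1+\sigma^2}} .
$$

Dense masks cannot do this. For them, the third term in $H$ is missing.

**Theorem 3.** *Assume (2), and suppose that every row of $A$ has average entry at least $q>0$. Then all but at most $2n$ pixels satisfy*
$$
\ell_j(A)\ge c(q)\,\frac{\sqrt v+\min\{F,s\sqrt{v/n}\}/\log^2s}{\sqrt n}.
$$

A Bernoulli mask of constant density $2q$ meets this hypothesis with high probability. So the sample size of Abdalla and Kur cannot be kept for all scenes with their mask, whatever estimator is used.

To illustrate the results, let $F=s^\gamma$ with $1\le\gamma\le2$, and let $p$ be polynomial in $s$. Ignoring logarithms, the number of measurements needed for the parametric width $\sqrt{v/n}$ is as follows.

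| Mask | Gaussian noise | Measurements |
|---|---|---|
| any dense mask | $\sigma\in\{0,1\}$ | at least $s^2$ |
| best mask | $\sigma=1$ | $s^{3-\gamma}$ |
| best mask | $\sigma=0$ | $s^{2-\gamma/2}$ |

The gain comes from the signal dependence of photon noise. A sparse row that misses the support carries no photon noise, so it can locate sources that are far too faint for dense rows. Dense rows are still needed, because columns of small weight give long intervals (Proposition 7). When $\sigma^2\ge F$, the third term in $H$ is never the smallest, and the gain disappears.

Our model assumes exact sparsity and no background light. We do not close the logarithmic gap in the second term of (3).

Several ingredients are classical. The sparse rows form an error-tolerant list-disjunct design (Indyk et al., 2010; Cheraghchi, 2013), built by hashing as in Cormode and Muthukrishnan (2005). Sparse masks were used for Poisson point estimation by Raginsky et al. (2011). Complementary dense patterns are standard in multiplexed imaging, and the variance in (4) is familiar from Hadamard multiplexing with $n\ge p$ (Harwit and Sloane, 1979). The lower bound in (3) uses moment matching (Lepski et al., 1999), in a one-sided form close to that of Carpentier et al. (2021). To apply it to an arbitrary mask, we place a random sparse background in the scene and continue the law of the data to complex intensities.

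Section 2 constructs the mask and the estimator. Section 3 shows that every mask hides flux, and Section 4 proves the efficiency bound. Section 5 deduces the three theorems. The Appendix proves three lemmas about a single detector.

We write $C,c>0$ for absolute constants that may change from line to line, and we display any other dependence. The relation $a\lesssim b$ means $a\le Cb$, and $a\gg b$ means $b/a\to0$. The standard normal distribution function and density are $\Phi$ and $\phi$, and $z_\alpha=\Phi^{-1}(1-\alpha/2)$. The all-ones matrix is $\mathbf J$. The law of $\mathcal P(\lambda)+\sigma g$ is $\pi_\lambda$, and the law of $y$ is $P_x$. For a complex measure, $\|\cdot\|$ is the total variation norm, which equals one for a probability measure.

## 2. Uncertainty Quantification with a Fixed Mask

Fix $\theta\in(0,1/2]$ with $\theta n\ge C_0s\log p$, and set
$$
m=\Big\lfloor\frac{(1-\theta)n}2\Big\rfloor,\qquad D=\lceil96\log p\rceil,\qquad r=\Big\lfloor\frac{\theta n}{16sD}\Big\rfloor\ge1 .
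$$

### 2.1 The mask

The *dense block* consists of the $2m$ rows of $(\mathbf J+E)/2$ and $(\mathbf J-E)/2$, where $E\in\{\pm1\}^{m\times p}$. Denote their readings by $y^+$ and $y^-$, and put
$$
\widetilde A=\frac E{\sqrt m},\qquad G=\widetilde A^T\widetilde A,\qquad \widetilde y=\frac{y^+-y^-}{\sqrt m}=\widetilde Ax+\xi .
$$
The intensities of two complementary rows add up to $\|x\|_1$. Hence the entries of $\xi$ are independent and centered, with common variance $V=(\|x\|_1+2\sigma^2)/m$.

The *sparse block* comes from $D$ partitions of $[p]$, each into $16s$ buckets. The indicator of each bucket is used as a row $r$ times. The two blocks have at most $n$ rows together, and we pad them with zero rows.

**Lemma 1.** *Choose the signs in $E$, and the bucket of each pixel in each partition, independently and uniformly. With probability at least $1-3/p$:*

- *(M1) All entries of $G-I$ are at most $\mu:=\sqrt{6\log p/m}$ in absolute value.*
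- *(M2) $\|G_{TT}-I\|_{\rm op}\le1/10$ whenever $|T|\le3s$.*
- *(M3) If $|T|\le s$, then at most $2s$ pixels have $D/2$ or more of their buckets meeting $T$.*

**Proof.** Hoeffding's inequality and a union bound show that (M1) fails with probability at most $1/p$. The same bound holds for (M2), the restricted isometry property, since $m\ge Cs\log p$ (Foucart and Rauhut, 2013, Theorem 9.2).

For (M3) we may take $|T|=s$. If it fails, there is a set $U$ of $s$ pixels outside $T$ for which at least half of the $sD$ pixel-partition pairs fall in a bucket meeting $T$. Given the buckets of $T$, these $sD$ events are independent, each with probability at most $1/16$. A union bound over $T$ and $U$ gives $p^{2s}2^{sD}16^{-sD/2}\le1/p$. ∎

For the rest of this section, fix one mask with (M1)–(M3). The scene may depend on it. Each bucket is tested for darkness using the next lemma, which is proved in the Appendix.

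**Lemma 2.** *Let $1\le r\le n/s$. There is a test based on $r$ independent draws from $\pi_\lambda$ that answers "lit" with probability at most $1/8$ if $\lambda=0$, and with probability at least $7/8$ if $\lambda\ge\tau_1:=C\,n\tau_0/(sr)$.*

For our choice of $r$, we have $\tau_1\lesssim\theta^{-1}\tau_0\log p$.

### 2.2 The debiased estimator

> **Algorithm 1: Debiasing with a fixed mask**
>
> 1. Apply the test of Lemma 2 to every bucket.
> 2. Let $S$ be the set of pixels with at least $3D/4$ lit buckets. If $|S|>2s$, reset $S=\emptyset$.
> 3. Let the pilot $\widehat x$ be the least squares fit of $\widetilde y$ on the columns of $\widetilde A$ in $S$, extended by zero.
> 4. Return $\widehat x^d=\widehat x+\widetilde A^T(\widetilde y-\widetilde A\widehat x)$.

For dimmer scenes we use step 4 with two other pilots. One is $\widehat x=0$. The other is the LASSO
$$
\widehat x\in\arg\min_u\ \tfrac12\|\widetilde y-\widetilde Au\|_2^2+\lambda_0\|u\|_1,\qquad\lambda_0=10\sqrt{v\log p/m}.
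$$
The three pilots correspond to the three terms in $H$. For each of them,
$$
\widehat x^d-x=\underbrace{\widetilde A^T\xi}_{=:\eta}+\underbrace{(G-I)(x-\widehat x)}_{=:\Delta}. \tag{5}
$$

**Proposition 4.** *Let $x\ge0$ be $s$-sparse and let $j\in[p]$.*

1. *The variable $\eta_j$ is centered with variance $V$. If $V>0$, the Kolmogorov distance between $\eta_j/\sqrt V$ and $N(0,1)$ is at most $C/\sqrt{m(\|x\|_1+2\sigma^2)}$.*
2. *Suppose that $x\in\mathcal X$. The zero pilot gives $|\Delta_j|\le\mu F$. The LASSO pilot gives $|\Delta_j|\le C\mu s\lambda_0$ with probability at least $1-2/p$.*
3. *Algorithm 1 gives $\Delta_j=\Delta_j'+\Delta_j''$, where $\mathbb E(\Delta_j')^2\le3s\mu^2V$, and $|\Delta_j''|\le2\mu s\tau_1$ with probability at least $1-p^{-2}$.*

**Proof.**

**The noise term $\eta$.** In $m\eta_j$, each centered reading of the dense block appears once, with sign $\pm1$. Therefore
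$$
m\eta_j\overset d=(N_+-\mathbb EN_+)-(N_--\mathbb EN_-)+\sigma\sqrt{2m}\,g ,
$$
where the three terms are independent and $N_\pm$ are Poisson with $\mathbb EN_++\mathbb EN_-=m\|x\|_1$. Write this variable as a sum of $k$ i.i.d. pieces. As $k\to\infty$, the sum of their third absolute moments tends to $m\|x\|_1$. The Berry–Esseen theorem gives Item 1.

**The zero and LASSO pilots.** By (M1), $|\Delta_j|\le\mu\|x-\widehat x\|_1$, which settles the zero pilot. The representation above also gives Bernstein's inequality,
$$
\mathbb P\big(|\eta_k|>\sqrt{2Vt}+t/m\big)\le2e^{-t}.
$$
Take $t=2\log p$ and use $V\le2v/m$, $v\ge1$ and $\log p\le m$. Then $\|\eta\|_\infty\le\lambda_0/2$ with probability at least $1-2/p$.

Property (M2) implies the restricted eigenvalue condition of order $s$ with an absolute constant (Bickel et al., 2009, Lemma 4.1). Under that condition, $\|\eta\|_\infty\le\lambda_0/2$ implies $\|\widehat x-x\|_1\le Cs\lambda_0$ (Bühlmann and van de Geer, 2011, Theorem 6.1). This proves Item 2.

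**The list $S$.** Say that a bucket *errs* if it has intensity zero and is lit, or has intensity at least $\tau_1$ and is not lit. Buckets err independently, each with probability at most $1/8$. By Hoeffding's inequality, with probability at least $1-pe^{-D/32}\ge1-p^{-2}$, every pixel has at most $D/4$ erring buckets.

On this event, every pixel with $x_k\ge\tau_1$ is listed. Every listed pixel has at least $D/2$ buckets meeting the support of $x$, so by (M3) the list is not reset. Thus $\|x_{S^c}\|_\infty\le\tau_1$.

**The remainder $\Delta$.** Let $w$ be the $j$-th column of $G-I$. Since $|S|\le2s$ always holds, $\|w_S\|_2\le\mu\sqrt{2s}$. The least squares formula gives $\Delta_j=\Delta_j'+\Delta_j''$ with
$$
\Delta_j'=-w_S^TG_{SS}^{-1}\widetilde A_S^T\xi,\qquad\Delta_j''=w_{S^c}^Tx_{S^c}-w_S^TG_{SS}^{-1}G_{SS^c}x_{S^c}.
$$
The list uses only the sparse block, so it is independent of $\xi$. Hence
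$$
\mathbb E[(\Delta_j')^2\mid S]=V\,w_S^TG_{SS}^{-1}w_S\le3s\mu^2V .
$$
Since $x_{S^c}$ is $s$-sparse, (M2) gives $\|G_{SS}^{-1}G_{SS^c}x_{S^c}\|_2\le\|x_{S^c}\|_2/9$. On the event above, it follows that $|\Delta_j''|\le\mu s\tau_1+\mu\sqrt{2s}\cdot\sqrt s\,\tau_1/9\le2\mu s\tau_1$. ∎

## 3. Hidden Flux in the Poisson-Gauss Model

From now on, $A\in[0,1]^{n\times p}$ is arbitrary. A vector in the kernel of $A$ would change one pixel without changing the data, but such a vector is in general neither sparse nor non-negative. We imitate it with a few faint sources at random positions.

For $\zeta\in\mathbb C$, define the complex measure
$$
\pi_\zeta=\sum_{l\ge0}e^{-\zeta}\frac{\zeta^l}{l!}\,N(l,\sigma^2),
$$
and for $x\in\mathbb C^p$ put $P_x=\bigotimes_i\pi_{(Ax)_i}$. These are entire functions with values in the Banach space of complex measures, and $\|P_x\|=\prod_i\|\pi_{(Ax)_i}\|$.

### 3.1 From complex intensities to a lower bound

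**Proposition 5.** *Let $x^0\ge0$ have at most $s/4$ non-zero entries and flux at most $F/2$. Let $0<\tau\le F/s$ and $B\ge1$. Suppose that $U\subset[p]$ satisfies*
$$
\|P_{x^0+ze_k}\|\le B\qquad\text{for all }k\in U\text{ and all complex }|z|\le\tau. \tag{6}
$$
*Then all but at most $2n$ pixels $j\in U$ satisfy*
$$
\ell_j(A)\ge\frac{c\,s\tau}{\sqrt n\,\log^2(Bs)}.
$$

**Proof.**

**A kernel vector.** Take any $2n$ pixels of $U$. The orthogonal projection $\Pi$ onto the kernel of the corresponding submatrix has trace at least $n$, so $\Pi_{jj}\ge1/2$ for some $j$. The vector $h=\Pi e_j/\Pi_{jj}$ has $\|h\|_2^2=1/\Pi_{jj}\le2$. Therefore
$$
Ah=0,\qquad h_j=1,\qquad\operatorname{supp}h\subset U,\qquad\sum_{k\ne j}|h_k|\le\sqrt{2n}. \tag{7}
$$
The $2n$ pixels were arbitrary, so fewer than $2n$ pixels of $U$ lack a vector as in (7). Fix a pixel $j$ that has one.

**Two random scenes.** Let $L=\lceil\log_2(Bs)\rceil$. Markov's polynomial inequality states that $|f'(0)|\le(4L^2/\tau)\sup_{[0,\tau/2]}|f|$ for every polynomial $f$ of degree at most $L$. By the Hahn–Banach theorem, there is a signed measure $\nu$ on $[0,\tau/2]$ with
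$$
\|\nu\|\le4L^2/\tau,\qquad\int f\,d\nu=f'(0)\quad\text{whenever }\deg f\le L. \tag{8}
$$
Put
$$
\delta=\frac{s\tau}{400L^2\sqrt{2n}} .
$$
Define a signed measure on $([p]\setminus\{j\})\times[0,\tau/2]$ by $\Lambda(\{k\}\times dt)=\delta h_k\,\nu(dt)$. By (7) and (8), $\|\Lambda\|\le s/100$.

Let $\mathcal N^+$ and $\mathcal N^-$ be Poisson point processes whose intensities are the positive and negative parts $\Lambda^+$ and $\Lambda^-$. Define
$$
X^+=x^0+\delta e_j+\sum_{(k,t)\in\mathcal N^+}te_k,\qquad X^-=x^0+\sum_{(k,t)\in\mathcal N^-}te_k .
$$
Their $j$-th entries are $x_j^0+\delta$ and $x_j^0$. Each process has at most $s/2$ points with probability at least $49/50$. In that case the scene has at most $s/4+1+s/2\le s$ non-zero entries, and its flux is at most $F/2+\delta+s\tau/4\le F$. It therefore belongs to $\mathcal X$.

**The two laws are close.** Let $M^\pm=\mathbb E P_{X^\pm}$. At frequency $\omega\in\mathbb R^n$, write $\chi_k=\sum_ia_{ik}(e^{\mathrm i\omega_i}-1)$. The Fourier transforms satisfy $\widehat P_{x^0+x}=\widehat P_{x^0}\exp(\sum_kx_k\chi_k)$. By the exponential formula for Poisson processes, $\widehat M^\pm=\widehat P_{x^0}e^{\Gamma^\pm}$, where
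$$
\Gamma^+=\delta\chi_j+\int(e^{t\chi_k}-1)\,d\Lambda^+,\qquad\Gamma^-=\int(e^{t\chi_k}-1)\,d\Lambda^- .
$$
Consequently,
$$
\widehat M^+-\widehat M^-=\widehat P_{x^0}\,(\Gamma^+-\Gamma^-)\int_0^1e^{u\Gamma^++(1-u)\Gamma^-}du. \tag{9}
$$
The integral in (9) is the Fourier transform of a probability measure. Indeed, its integrand is the characteristic function of the photon counts produced by $u\delta e_j$ together with a Poisson process of sources of intensity $u\Lambda^++(1-u)\Lambda^-$.

Expand the exponentials in $\Gamma^\pm$. By (8), the terms of orders $2,\dots,L$ cancel, leaving
$$
\Gamma^+-\Gamma^-=\delta\sum_kh_k\chi_k+\sum_{l>L}\int\frac{(t\chi_k)^l}{l!}\,d\Lambda .
$$
The first sum vanishes because $Ah=0$. Next, $\widehat P_{x^0}\chi_k^l/l!$ is the Fourier transform of the $l$-th Taylor coefficient $Q_{k,l}$ of $z\mapsto P_{x^0+ze_k}$. Cauchy's estimate and (6) give $\|Q_{k,l}\|\le B\tau^{-l}$ for $k\in U$.

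By (9), $M^+-M^-$ is the convolution of a probability measure with $\sum_{l>L}\int t^lQ_{k,l}\,d\Lambda$. Hence
$$
\|M^+-M^-\|\le\|\Lambda\|\,B\sum_{l>L}2^{-l}\le\frac1{100}.
$$

**Conclusion.** Suppose that $\ell_j(A)<\delta/2$. For a corresponding estimator, the event $\{\widehat x_j>x_j^0+\delta/2\}$ has probability at least $1-\alpha-1/50$ under $M^+$ and at most $\alpha+1/50$ under $M^-$. Since $\alpha\le1/4$, this contradicts the last display. So $\ell_j(A)\ge\delta/2$. ∎

### 3.2 A background for every mask

It remains to verify (6). The following bounds for one row are proved in the Appendix.

**Lemma 3.** *Let $\lambda\ge0$ and $z\in\mathbb C$. Then $\log\|\pi_{\lambda+z}\|$ is at most*

- *(a) $|z|^2/(2\lambda)$, if $\lambda>0$;*
- *(b) $3|z|^2/\sigma^2$, if $\sigma\ge1$ and $|z|\le\sigma$;*
- *(c) $82s/n$, if $|z|\le\tau_0$.*

A sparse background need not illuminate every row of a mask. The next proof shows that, for half of the pixels, it leaves only $O(n/s)$ rows poorly lit. This is the number that (c) can absorb.

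**Proposition 6.** *For every mask there are a background $x^0$ as in Proposition 5 and a set $U$ with $|U|\ge p/2$, such that (6) holds with $\tau=H/s$ and an absolute constant $B$.*

**Proof.** Let $s_0=\lfloor s/4\rfloor$, draw $k_1,\dots,k_{s_0}$ independently and uniformly from $[p]$, and set
$$
x^0=\frac F{2s_0}\sum_{l=1}^{s_0}e_{k_l},\qquad b_i=\sum_{l=1}^{s_0}a_{ik_l},\qquad\lambda_i=(Ax^0)_i=\frac{Fb_i}{2s_0}. \tag{10}
$$
Call row $i$ *dark for $k$* if $a_{ik}>b_i$. Let $d_k$ be the number of such rows. Let $J_k$ be the sum of $a_{ik}^2/\lambda_i$ over the other rows, with $0/0=0$.

Now draw $k$ uniformly as well, so that $a_{ik},a_{ik_1},\dots,a_{ik_{s_0}}$ are exchangeable. At most one of these numbers can exceed the sum of the others. Hence $\mathbb Ed_k\le n/(s_0+1)\le4n/s$.

If row $i$ is not dark for $k$, then
$$
\frac{a_{ik}^2}{\lambda_i}\le\frac{4s_0}F\cdot\frac{a_{ik}}{a_{ik}+b_i}.
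$$
By exchangeability, the last ratio has expectation at most $1/(s_0+1)$. Hence $\mathbb EJ_k\le4n/F$.

We can therefore fix a background for which the average of $sd_k+FJ_k$ over $k$ is at most $8n$. The set $U$ of pixels with $d_k\le16n/s$ and $J_k\le16n/F$ then has at least $p/2$ elements.

Let $k\in U$ and $|z|\le\tau$. Recall that $\tau\le\tau_0$ and $\tau^2\le v/n$. We bound $\sum_i\log\|\pi_{\lambda_i+za_{ik}}\|$ using Lemma 3.

- By (c), the dark rows contribute at most $16\cdot82$.
- If $\sigma^2\le F$, then by (a) the other rows contribute at most $\tau^2J_k/2\le8v/F\le16$.
- If $\sigma^2>F$, then $\sigma>1$ and $\tau\le\sigma$. By (b), the other rows contribute at most $3n\tau^2/\sigma^2\le6$. ∎

## 4. The Efficiency Bound under Poisson-Gauss Noise

Put $\bar\sigma^2=0$ if $\sigma<1$, and $\bar\sigma^2=(e^{1/\sigma^2}-1)^{-1}$ if $\sigma\ge1$. The inequalities $1/u-1/2\le(e^u-1)^{-1}\le1/u$ for $u>0$, together with $F\ge1$, give
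$$
\sigma^2-1\le\bar\sigma^2\le\sigma^2,\qquad F/2+\bar\sigma^2\ge v/4 .
$$
The next lemma adapts the argument of Stam (1959). Its proof is in the Appendix.

**Lemma 4.** *Let $\lambda>0$ and $w=\lambda+\bar\sigma^2$. The score $\psi_\lambda$ of the family $(\pi_\lambda)$ satisfies $\mathbb E\psi_\lambda^2\le1/w$ and $\mathbb E|\psi_\lambda|^3\le C(w^{-2}+w^{-3/2})$.*

Consider a segment of scenes $x(t)$ with constant support, and let $\lambda_i(t)=(Ax(t))_i$. Rows with $\lambda_i\equiv0$ do not depend on $t$ and are omitted from the sums below. For any event $\mathcal E$, the function $u(t)=P_{x(t)}(\mathcal E)$ satisfies
$$
u'(t)=\mathbb E[\mathbf 1_{\mathcal E}\Psi],\qquad\Psi=\sum_i\lambda_i'\,\psi_{\lambda_i}(y_i),\qquad\mathbb E\Psi^2\le\sum_i\frac{(\lambda_i')^2}{\lambda_i+\bar\sigma^2}. \tag{11}
$$

**Proposition 7.**

1. *For every mask and every pixel,*
$$
\ell_j(A)\ge\tfrac18\min\Big\{F,\sqrt{v/\|Ae_j\|_1}\Big\}\ge\tfrac18\sqrt{v/n}.
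$$
2. *If $s\to\infty$ and $F\gg1+\sigma/\sqrt n$, then $\ell^*\ge(1-o(1))\,z_\alpha\sqrt{(2F+4\sigma^2)/n}$.*

**Proof.** For Item 1, take $x(t)=te_j$ with $F/2\le t\le F$. Since $a^2/(at+\bar\sigma^2)\le a/(t+\bar\sigma^2)$ for $0<a\le1$, (11) gives $|u'|\le2\sqrt{\|Ae_j\|_1/v}$.

Suppose that $\ell_j(A)<\ell\le F/4$. For a corresponding estimator, the probability of $\{\widehat x_j>F/2+\ell\}$ rises by at least $1-2\alpha\ge1/2$ between $t=F/2$ and $t=F/2+2\ell$. Thus $\ell\ge\frac18\sqrt{v/\|Ae_j\|_1}$, which proves Item 1.

**A least favorable segment.** For Item 2, we put half of the flux in one pixel and spread the other half. Fix $\varepsilon\in(0,1/6]$ and set
$$
b=\frac{2\bar\sigma^2}F,\qquad\beta=1-\frac1{2(1+b)},\qquad f(a,q)=\frac{(a-\beta q)^2}{a+q+b}.
$$
For a pixel $j$ and a set $K$ of $s-1$ other pixels, let
$$
x(t)=\Big(\frac{(1-\varepsilon)F}2+t\Big)e_j+\Big(\frac{(1-\varepsilon)F}2-\beta t\Big)\frac{\mathbf 1_K}{s-1},\qquad0\le t\le\varepsilon F .
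$$
These scenes lie in $\mathcal X$. If $\bar a_i$ is the average of row $i$ over $K$, then
$$
\lambda_i'=a_{ij}-\beta\bar a_i,\qquad\lambda_i+\bar\sigma^2\ge(1-3\varepsilon)\frac F2(a_{ij}+\bar a_i+b). \tag{12}
$$

We need two facts about $f$ on $[0,1]^2$. First, $|a-\beta q|\le\max\{a,q\}\le1$, so
$$
\frac{|a-\beta q|}{a+q+b}\le\frac1{1+b},\qquad|\partial_qf|\le\frac3{1+b}. \tag{13}
$$
Second, clearing denominators verifies, for $q>0$, the identity
$$
\frac1{4(1+b)}-qf(1,q)-(1-q)f(0,q)=\frac{(q-\frac12)^2(b+2\beta q)}{(q+b)(1+q+b)}\ \ge\ 0. \tag{14}
$$

Draw $(j,K)$ uniformly, and let $q_i$ be the average of the whole row $i$. Rows with $q_i=0$ contribute nothing. The function $f$ is convex in $a$ and $\mathbb Ea_{ij}=q_i$, so (14) gives $\mathbb Ef(a_{ij},q_i)\le1/(4(1+b))$. Also, $\mathbb E|\bar a_i-q_i|\le1/(2\sqrt{s-1})$. By (13),
$$
\mathbb Ef(a_{ij},\bar a_i)\le\frac{1+6/\sqrt{s-1}}{4(1+b)}.
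$$
Sum over the rows and use (11) and (12). We find one pair $(j,K)$ such that, on the whole segment,
$$
\mathbb E\Psi^2\le I:=\frac{1+6/\sqrt{s-1}}{1-3\varepsilon}\cdot\frac n{2F+4\bar\sigma^2}.
$$

**Gaussian behavior of the score.** By (12) and (13), $|\lambda_i'|\le1$ and $|\lambda_i'|/(\lambda_i+\bar\sigma^2)\le C/v$. Lemma 4 then gives $\mathbb E|\lambda_i'\psi_{\lambda_i}|^3\le Cv^{-3/2}$. Since $I\ge n/(4v)$, the third absolute moments of the summands of $\Psi/\sqrt I$ add up to $O(n^{-1/2})$.

Add an independent Gaussian to $\Psi/\sqrt I$ to make the variance one. The Wasserstein-1 distance of the result from $N(0,1)$ is at most a constant times the sum of those third moments (Chen et al., 2011, Chapter 4). By Jensen's inequality, for every real $a$,
$$
\mathbb E(\Psi/\sqrt I-a)_+\le\mathbb E(g-a)_++Cn^{-1/2}.
$$
Now use $\mathbb E[\mathbf 1_{\mathcal E}\Psi/\sqrt I]\le au+\mathbb E(\Psi/\sqrt I-a)_+$ with $a=\Phi^{-1}(1-u)$. For every event, this gives
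$$
u'(t)\le\sqrt I\,\Big(\phi\big(\Phi^{-1}(u(t))\big)+Cn^{-1/2}\Big). \tag{15}
$$

**From the score to the interval.** Let $\ell>\ell_j(A)$ and $N=\lceil1/\varepsilon\rceil$. We may assume that $2N\ell\le\varepsilon F$. Otherwise $\ell\gg\sqrt{v/n}$, because $F\gg\sqrt{v/n}$.

There is an estimator $\widehat t$ with $P_{x(t)}(|\widehat t-t|\ge\ell)\le\alpha$ on the segment. For $t_k=2k\ell$ with $0\le k\le N$, put
$$
\alpha_k^+=P_{x(t_k)}(\widehat t>t_k+\ell),\qquad\alpha_k^-=P_{x(t_k)}(\widehat t\le t_k-\ell).
$$
Since $\alpha_k^++\alpha_k^-\le\alpha$, some $k<N$ has $\alpha_k^++\alpha_{k+1}^-\le\alpha':=(1+\varepsilon)\alpha$. Integrating (15) over $[t_k,t_{k+1}]$ for the event $\{\widehat t>t_k+\ell\}$ yields
$$
2\ell\sqrt I\ge\int_{\alpha_k^+}^{1-\alpha_{k+1}^-}\frac{du}{\phi(\Phi^{-1}(u))+Cn^{-1/2}}\ge\int_{\alpha'/2}^{1-\alpha'/2}\frac{du}{\phi(\Phi^{-1}(u))+Cn^{-1/2}}=2z_{\alpha'}-o(1).
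$$
The second inequality holds because the integrand is symmetric about $1/2$ and increases away from it. The bound is uniform in $A$, and $F\to\infty$ gives $2F+4\bar\sigma^2\sim2F+4\sigma^2$. Letting $\varepsilon\downarrow0$ finishes the proof. ∎

## 5. Proofs of the Main Results

**Proof of Theorem 1.** Propositions 5 and 6 give $\ell_j(A)\gtrsim H/(\sqrt n\log^2s)$ for at least $p/2-2n\ge p/4$ pixels. Together with Proposition 7, this proves the lower bounds in (3) and (4).

For the upper bounds, take the mask of Section 2 and the pilot that corresponds to the smallest term in $H$. By Proposition 4, uniformly in $x\in\mathcal X$ and $j$, we can write $\widehat x_j^d-x_j=\eta_j+\Delta_j'+\Delta_j''$ with
$$
\mathbb E\eta_j^2=V\le\overline V:=\frac{F+2\sigma^2}m,\qquad\mathbb E(\Delta_j')^2\lesssim\frac{s\log p}n\,\overline V,\qquad|\Delta_j''|\lesssim\frac{H\log^{3/2}p}{\theta\sqrt n}.
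$$
The last bound holds with probability at least $1-2/p\ge1-\alpha/2$. Taking $\theta=1/2$ and applying Chebyshev's inequality proves (3).

For (4), let $\theta\to0$ so slowly that $\theta n\ge C_0s\log p$ and $H\log^{3/2}p=o(\theta\sqrt v)$. Then $\overline V\sim(2F+4\sigma^2)/n$, and $(\Delta_j'+\Delta_j'')/\overline V^{1/2}\to0$ in probability, uniformly in $x$ and $j$.

Fix $\varepsilon>0$ and consider the event $\{|\eta_j|>(1+\varepsilon)z_\alpha\overline V^{1/2}\}$.

- If $V\le\alpha\overline V/2$, its probability is at most $\alpha/2$, by Chebyshev's inequality and $z_\alpha\ge1$.
- Otherwise, Item 1 of Proposition 4 bounds its probability by $2\Phi(-(1+\varepsilon)z_\alpha)+C/\sqrt{\alpha m}$.

In both cases the probability is eventually below $\alpha$ by a fixed margin. So the half-width $(1+2\varepsilon)z_\alpha\overline V^{1/2}$ is eventually valid on all of $\mathcal X$. ∎

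**Proof of Theorem 2.** Use Algorithm 1. By (5), Proposition 4 and Chebyshev's inequality, for every $\varepsilon>0$ the Kolmogorov distance is at most
$$
\frac C{\sqrt{m(\|x\|_1+2\sigma^2)}}+\varepsilon+\frac{3s\mu^2}{\varepsilon^2}+\frac{2\mu s\tau_1}{\sqrt V}+p^{-2}.
$$
Choose $\varepsilon=(s\mu^2)^{1/3}$, and use $\mu^2/V=6\log p/(\|x\|_1+2\sigma^2)$ and $\tau_1\lesssim\theta^{-1}\tau_0\log p$. ∎

The variance $V$ can be estimated without extra rows. The statistic $\widehat F=m^{-1}\sum_i(y_i^++y_i^-)$ has mean $\|x\|_1$ and variance $V$. So $(\widehat F+2\sigma^2)/(mV)\to1$ in probability whenever the bound in Theorem 2 tends to zero.

**Proof of Theorem 3.** Draw the background (10). By Hoeffding's inequality, each row has $\lambda_i\ge qF/4$ except with probability $e^{-s_0q^2/2}$.

If $ne^{-s_0q^2/2}\ge1$, then $s\lesssim q^{-2}\log n$. In this case $s\sqrt{v/n}\le C(q)\sqrt v$, and the claim follows from Item 1 of Proposition 7.

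Otherwise, fix a background with $\lambda_i\ge qF/4$ for all $i$, and put $\tau=\min\{F/s,\sqrt{v/n}\}$. Apply Lemma 3(a) to every row if $\sigma^2\le F$, and Lemma 3(b) if $\sigma^2>F$. This gives (6) with $U=[p]$ and $B=e^{6/q}$. Propositions 5 and 7 complete the proof. ∎

## Appendix

For $\sigma>0$, let $\phi_\sigma$ be the density of $\pi_0$ and put $W(y)=\phi_\sigma(y-1)/\phi_\sigma(y)-1$. Under $\pi_0$, this is the variable $W$ of the introduction. It is increasing in $y$, and it satisfies $W\ge-1$, $\mathbb EW=0$ and $\mathbb EW^2=e^{1/\sigma^2}-1$.

The function $\kappa$ is continuous and strictly increasing, with $\kappa(t)\le2t$ and $\kappa(at)\ge a\kappa(t)$ for $a\ge1$. If $\sigma<1$, then $W\le e^{-1/2}-1$ on $\{g\le0\}$, so
$$
\kappa(t)\ge t^2/16\qquad(0\le t\le1). \tag{16}
$$
In particular, $s/(2n)\le\tau_0\le4\sqrt{s/n}\le1$ when $0<\sigma<1$.

**Proof of Lemma 2.** Put $t=192\,n\tau_0/(sr)$ and $\tau_1=72t$.

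First consider the test that answers "lit" when the sum of the readings exceeds $2\sigma\sqrt r$. At $\lambda=0$ it errs with probability at most $\Phi(-2)<1/8$. If $r\lambda\ge64+8\sigma\sqrt r$, Chebyshev's inequality bounds its error by
$$
\frac{r\lambda+r\sigma^2}{(3r\lambda/4)^2}\le\frac1{18}.
$$
The condition $r\tau_1\ge64+8\sigma\sqrt r$ holds if $\sigma=0$, if $\sigma\ge1$, and if $0<\sigma<1$ and $t>1$.

It remains to treat $0<\sigma<1$ and $t\le1$. Let $T(y)=\min\{tW(y),1\}$, and let $Q$ be the law of $\mathrm{Bernoulli}(t/2)+\sigma g$. Its density with respect to $\pi_0$ is $1+tW/2$. We have $|T|\le1$ and $T^2\le tWT=\min\{t|W|,t^2W^2\}$. Therefore
$$
\mathbb E_QT-\mathbb E_{\pi_0}T=\tfrac12\kappa(t),\qquad\max\{\mathbb E_{\pi_0}T^2,\ \mathbb E_QT^2\}\le\tfrac32\kappa(t).
$$
Answer "lit" when the sample mean of $T$ exceeds the midpoint of the two expectations. Under $\pi_0$ and under $Q$, the error is at most $24/(r\kappa(t))$. This is at most $1/8$, since $\kappa(t)\ge192/r$. Finally, $T$ is non-decreasing, and $\pi_\lambda$ stochastically dominates $Q$ for all $\lambda\ge t$ because $1-e^{-t}\ge t/2$. ∎

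**Proof of Lemma 3.** Summing the absolute values of the Poisson weights gives
$$
\log\|\pi_{\lambda+z}\|\le|\lambda+z|-\lambda-\operatorname{Re}z\le\min\{2|z|,\ |z|^2/(2\lambda)\}. \tag{17}
$$
This proves (a), and it proves (c) when $\sigma=0$.

Now let $\sigma>0$. Since $\pi_{\lambda+z}$ is the convolution of $\pi_z$ with a Poisson law, it suffices to bound $\|\pi_z\|$. Write $\nabla f(y)=f(y-1)-f(y)$. The density of $\pi_z$ is $\sum_lz^l\nabla^l\phi_\sigma/l!$, so
$$
\|\pi_z\|\le\mathbb E|1+zW|+\sum_{l\ge2}\frac{|z|^l}{l!}\|\nabla^l\phi_\sigma\|_{L^1}. \tag{18}
$$

Suppose that $\sigma\ge1$ and $|z|\le\sigma$. The first term of (18) is at most $(1+|z|^2\mathbb EW^2)^{1/2}\le1+|z|^2/\sigma^2$. Up to sign, $\nabla^l\phi_\sigma$ is an average of translates of $\phi_\sigma^{(l)}$. The $l$-th Hermite polynomial has second moment $l!$, so $\|\nabla^l\phi_\sigma\|_{L^1}\le\sqrt{l!}/\sigma^l$. The series in (18) is thus at most $2|z|^2/\sigma^2$. This proves (b), and (c) follows for $\sigma\ge1$.

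Suppose that $0<\sigma<1$ and $|z|\le\tau_0\le1$. The second inequality in (17), applied to $|1+zW|$, gives $\mathbb E|1+zW|\le1+2\kappa(|z|)$. Since $\|\nabla^l\phi_\sigma\|_{L^1}\le2^l$, the series in (18) is at most $5|z|^2$. By (16), $\|\pi_z\|\le1+82\kappa(|z|)\le1+82s/n$. ∎

**Proof of Lemma 4.** Write $y=N+\sigma g$ with $N\sim\mathcal P(\lambda)$. Differentiating the Poisson weights gives $\psi_\lambda=\mathbb E[(N-\lambda)/\lambda\mid y]$. If $\sigma>0$, the relation $\partial_\lambda\pi_\lambda=\nabla\pi_\lambda$ also gives $\psi_\lambda=\mathbb E[W(\sigma g)\mid y]$. A convex combination of the two formulas is
$$
\psi_\lambda=\frac{\mathbb E\big[N-\lambda+\bar\sigma^2W(\sigma g)\mid y\big]}{w},
$$
where the term in $W$ is absent if $\sigma<1$.

The variable inside the conditional expectation is centered and has variance $\lambda+\bar\sigma^2=w$. Its third absolute moment is at most $C(w+w^{3/2})$, because $\mathbb E|N-\lambda|^3\le\lambda+2\lambda^{3/2}$ and, for $\sigma\ge1$, $\mathbb E|W|^3\le C\sigma^{-3}$. Conditional Jensen's inequality gives both claims. ∎
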